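# A square-root law for SVRG on ill-conditioned quadratic functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of a quadratic function whose Hessian is the mean of a random matrix, using $l$ full gradients and $m$ stochastic gradients. Under strong convexity, Kahalé's Q-SVRG algorithm has error $O(m^{-l})$ for every fixed $l$. We determine how much of this rate survives when the smallest eigenvalue is not bounded below. Even if the minimizer lies in a well-conditioned eigenspace, no randomized algorithm has an error exponent larger than $2\sqrt l$. When the other eigenvalues are at most $1/m$, the rate $m^{-p}$, for integer $p$, costs exactly $\lfloor (p+1)^2/4\rfloor$ full gradients. Under a source condition of order $s$, the optimal exponent is of order $\min(s,\sqrt l)$, and equals $s(1-(s/(s+1))^l)$ for $s\le2$.

## 1 Introduction

Variance-reduced methods such as SVRG (Johnson and Zhang 2013) combine many cheap stochastic gradients with a few full gradients, each of which costs a pass over the data. This paper asks how much accuracy a given number of full gradients can buy for the function
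$$f(\theta)=\tfrac12\theta^\top H\theta-c^\top\theta .$$
Here $H=E(Q)$ is a positive definite $d\times d$ matrix, and $Q$ is a random symmetric matrix with $E(Q^2)\le LH$.

Let $\mu$ be the smallest eigenvalue of $H$ and $\kappa=L/\mu$. Kahalé (2020) proves that his variant Q-SVRG, with a fixed number $l$ of full gradients and $m$ stochastic gradients, multiplies the optimality gap by $O((\kappa/m)^l)$. Each full gradient thus adds one to the exponent of $m$. The algorithm does not use $\mu$, but the bound is void once $\mu\le L/m$.

For gradient descent, small eigenvalues are often harmless. Started at $0$, it only sees the eigenvectors on which $c$ has a component, and source conditions give it polynomial rates of any order that do not involve $\mu$. One may hope that Q-SVRG, or a better algorithm, likewise attains the rate $m^{-l}$ uniformly in $\mu$ when the minimizer is regular enough. We show that this is impossible, and find the rates that can be attained. With $L=1$, our results are the following.

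1. The error of every randomized algorithm is $\Omega(m^{-2\sqrt l})$ in the worst case, even if $c$ lies in the span of the eigenvectors with eigenvalues in $[1/4,1]$.
2. This bound is sharp. If the remaining eigenvalues are at most $m^{-a}$, we give the exact number of full gradients needed for the rate $m^{-p}$, for all positive integers $a$ and $p$. It equals $\lfloor(p+1)^2/4\rfloor$ when $a=1$. It equals $p$, as in the strongly convex case, if and only if $a\ge p-1$.
3. Under the source condition that gives gradient descent the rate $m^{-s}$, and with no assumption on the spectrum, the optimal exponent lies between $\frac12\min(s,\sqrt l)$ and $\min(s,2\sqrt l)$. We find it exactly for $s\le2$, and up to an asymptotic factor $\sqrt2$ for $s\ge\sqrt{8l}$.

The obstacle is that stochastic gradients put noise in directions with eigenvalue about $1/m$, where an epoch makes almost no progress. We prove that an algorithm with error $m^{-p}$ must, in order to keep these directions clean, implicitly compute $H^{-2}c,H^{-3}c,\dots$ with squared errors $m^{-(p-2)},m^{-(p-4)},\dots$. A determinant argument then shows that the costs of these tasks add up, to $p+(p-2)+(p-4)+\cdots$ full gradients.

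### 1.1 Other related work

Full and stochastic gradients are counted separately by Zhang, Mahdavi and Jin (2013) and by Mahdavi and Jin (2013). The latter obtain error $O(1/m)$ for smooth convex functions from $O(\log m)$ full gradients. Song, Jiang and Ma (2020) obtain exponents of the form $1-2^{-l}$ for convex finite sums, so our upper bound for $s=1$ is essentially known. Jin, Zhou and Zou (2022) and Jin and Chen (2024) analyse SVRG under source conditions as the number of epochs grows.

The lower bounds of Woodworth and Srebro (2016), Lan and Zhou (2018) and Hannah et al. (2018) concern the total number of component gradients under convexity or strong convexity. Those of Dereziński, Epperly and Meyer (2026) and Shamir (2026) concern exact matrix-vector products. To our knowledge, neither the square-root law nor the minimax exponents above for $l\ge2$ have appeared before.

We borrow several ideas. The reduction to linear-span algorithms by a random rotation follows Chewi et al. (2024), in the form given by Shamir (2026). Lemma A.2 is a noisy version of the shift invariance of Krylov spaces (see Frommer and Maass 1999). Bounding the change of a determinant per operation goes back to Morgenstern (1973). Source conditions and iterated Tikhonov regularization, on which Algorithm 2 is built, are classical (Engl, Hanke and Neubauer 1996).

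Section 2 presents the model, the algorithms and the theorems, and Section 3 gives examples. All proofs are in the appendices.

## 2 The model and the algorithms

We scale $f$ so that $L=1$, and write $\theta^*=H^{-1}c$ and $\|v\|_M^2=v^\top Mv$. Thus $f(\theta)-f(\theta^*)=\frac12\|\theta-\theta^*\|_H^2$. We always assume A1 below, together with either A2 or A3.

**Assumption 1 (A1).** The matrices $Q_1,Q_2,\dots$ are symmetric, independent and identically distributed, with $E(Q_k)=H$ and $E(Q_k^2)\le H$.

**Assumption 2 (A2).** For a given $s>0$, we have $c=H^{(s+1)/2}w$ with $\|w\|\le1$.

**Assumption 3 (A3).** For a given integer $a\ge1$ and a given $\nu\in(0,1/4]$, the spectrum of $H$ lies in $(0,m^{-a}]\cup[\nu,1]$. Moreover, $\|c\|\le1$ and $\Pi c=c$, where $\Pi$ is the spectral projection of $H$ on $[\nu,1]$.

A1 implies $H\le I$. A2 with $s=1$ says that $\|\theta^*\|\le1$. Up to a constant rescaling of $c$, A3 implies A2 for every $s$.

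An *$(l,m)$-algorithm* receives $c=-f'(0)$, which counts as its first full gradient, as it does for Q-SVRG. It may request at most $l-1$ products $Hv$, and at most $m$ products $Q_kv$, each with a new $Q_k$. The type of each request and the vector $v$ may be arbitrary measurable functions of the previous answers and of a random seed. So may the output $\hat\theta$. The *minimax error* is
$$R(l,m)=\inf\,\sup\ \big(E(f(\hat\theta))-f(\theta^*)\big),$$
where the infimum is over $(l,m)$-algorithms, and the supremum is over the instances, of any dimension, that satisfy the assumptions in force.

Asymptotic notation refers to $m\to\infty$. Unless stated otherwise, the constants in $O$, $\Omega$ and $\lesssim$ may depend on fixed parameters such as $l,s,a,\nu$, but not on $m$, $d$ or the instance. The two algorithms below use $O(m)$ stochastic products. Dividing their parameter $m$ by a constant meets the budget without changing their rates.

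**The algorithm under A3.** Let $G=H^{-1}\Pi$. Lemma B.1 gives random maps $\hat G$ and $\hat\Pi$ that approximate $G$ and $\Pi$ from stochastic products only. For a target exponent $p$, set
$$\beta_j=p-(2j-1)a,\qquad \tau_1=p,\qquad \tau_{j+1}=\beta_j-1\qquad(j\ge1).$$
Algorithm 1 maintains estimates $\theta_j$ of $H^{-j}c$, and uses $\theta_{j+1}$ to remove the noise that $\theta_j$ has collected on the small eigenvalues.

**Algorithm 1.**

1. Set $\theta_0=c$, and $\theta_j=0$ for $1\le j\le p+1$.
2. For $h=1,\dots,p$:
   - set $r_j=\theta_{j-1}-H\theta_j$ for $1\le j\le p+1$;
   - for each $j$ with $h\le\tau_j$, add $\sum_{i=1}^j\hat G^{\,j-i+1}(r_i)$ to $\theta_j$;
   - for each $j$ with $h\le\beta_j$, subtract $r_{j+1}-\hat\Pi(r_{j+1})$ from $\theta_j$.
3. Return $\theta_1$.

The product $H\theta_j$ is requested only when $\theta_j$ has changed.

**The algorithm under A2.** A *schedule* consists of numbers $0=b_0<b_1<\dots<b_n<1$ and $p_0,\dots,p_n$, with $p_0=0$ and $p_i\le sb_i$. Let $t_i=m^{-b_i}$, $J=\lceil s/2\rceil$ and
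$$n_{ij}=\left\lceil\frac{\big(p_i-p_{i-1}-2j(b_i-b_{i-1})\big)_+}{1-b_i}\right\rceil .$$
Algorithm 2 tracks the vectors $(H+tI)^{-j-1}c$ while the ridge parameter $t$ decreases.

**Algorithm 2.**

1. Set $\theta_{-1}=c$, and $\theta_j=0$ for $0\le j<J$.
2. For $i=1,\dots,n$, and within each stage $i$ for $j=0,\dots,J-1$:
   - replace $\theta_j$ by $\sum_{k=j}^{J-1}\binom kj(t_{i-1}-t_i)^{k-j}\theta_k$;
   - update $\theta_j$ by $n_{ij}$ epochs of Q-SVRG, each of length $m$, for the system $(H+t_iI)\theta=\theta_{j-1}$.
3. Return $\sum_{k=0}^{J-1}t_n^k\theta_k$.

For $s\le2$, this is simply Q-SVRG with a decreasing ridge penalty.

### 2.1 The worst-case analysis

**Theorem 2.1.** *Assume A1 and A3. For all integers $l,J\ge1$,*
$$R(l,m)=\Omega\big(m^{-(l+J-1+a(J-1)^2)/J}\big).\tag{2.1}$$
*For every integer $p\ge1$, we have $R(l,m)=O(m^{-p})$ if and only if*
$$l\ \ge\ p+\sum_{j\ge1}\big(p-1-(2j-1)a\big)_+ .\tag{2.2}$$

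For $a=1$, the right-hand side of (2.2) is $\sum_{j\ge0}(p-2j)_+=\lfloor(p+1)^2/4\rfloor$. The optimal exponent is then $2\sqrt l$, up to an additive absolute constant.

For the source condition, define
$$\gamma_l(s)=s\Big(1-\Big(\frac s{s+1}\Big)^l\Big).$$

**Theorem 2.2.** *Assume A1 and A2, and let $l\ge1$.*

1. *$R(l,m)=\Omega(m^{-\min(\gamma_l(s),\,2\sqrt l)})$.*
2. *$R(l,m)=O(m^{-\gamma_n(s)})$, where $n=\lceil l/\lceil s/2\rceil\rceil$. Hence $R(l,m)=\Theta(m^{-\gamma_l(s)})$ for $s\le2$.*
3. *$R(l,m)=O(m^{-\min(s,\sqrt l)/2})$.*
4. *If $s\ge\sqrt{8l}$, then $R(l,m)=O(m^{-\sqrt{2l}+Cl^{1/4}})$, where $C$ is an absolute constant.*

By parts 1 and 2, the optimal exponent tends to $s$ as $l$ grows, but never reaches it. By parts 1 and 3, reaching $s/2$ takes of the order of $s^2$ full gradients when $s\ge1$.

## 3 Examples

### 3.1 Least-squares regression

For a regression with $n$ observations and row-norm sampling, A1 holds after normalization, a stochastic product takes $O(d)$ time, and a full gradient takes $O(nd)$ time (Kahalé 2020, Section 3.1). Take $m=n$. Under A2, Algorithm 2 reaches error $O(n^{-p})$ in $O(nd)$ time for every fixed $p<s$, whatever the condition number.

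Our hard instances are also of least-squares type. In them, $Q_k$ is the empirical second-moment matrix of a mini-batch of $N(0,H)$ vectors. In particular, every sampled quadratic function is convex.

### 3.2 Nearly collinear variables

A3 describes a design with almost exact linear relations between the variables, on which the regression vector puts no weight. Table 1 evaluates (2.2), and shows that these irrelevant directions still have a cost.

**Table 1.** Number of full gradients for error $O(m^{-p})$.

| $p$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| Q-SVRG, constant $\kappa$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
| Optimum under A3, $a=2$ | 1 | 2 | 3 | 5 | 7 | 9 | 11 | 14 |
| Optimum under A3, $a=1$ | 1 | 2 | 4 | 6 | 9 | 12 | 16 | 20 |

## Conclusion

No source condition can replace strong convexity in the $m^{-l}$ rate of Q-SVRG. Uniformly over the smallest eigenvalue, $l$ full gradients buy an exponent of at most $2\sqrt l$. The cost of each integer exponent is determined exactly under a spectral gap, as is the minimax rate for $s\le2$.

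For large $s$ without a gap, we locate the constant in front of $\sqrt l$ only between $\sqrt2$ and $2$. Our results are for fixed $l$. The lower bounds concern the oracle used by Q-SVRG, and do not cover algorithms that reuse a sampled matrix or read its entries.

## A Proof of the lower bounds

Throughout the appendices, $m$ is sufficiently large.

### A.1 Reducing to a deterministic problem

Fix a finite set $X\subset(0,1/2]$ and a real function $\bar c$ on $X$. Let $\bar m=m+l$, and let $e_0,\dots,e_{\bar m}$ be the canonical basis of $\mathbb R^{\bar m+1}$. For $u:X\to\mathbb R^{\bar m+1}$ and $Y\subset X$, put
$$\|u\|_Y^2=\sum_{x\in Y}x\|u(x)\|^2,$$
and let $\operatorname{dist}_Y$ be the associated distance. A real function $g$ is identified with $ge_0$, and $xu$ denotes the function $x\mapsto xu(x)$.

A *run* consists of such functions $v_1,\dots,v_{\bar m}$ and of numbers $\sigma_k\ge0$, with the following properties.

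- Each $v_k$ belongs to $K_k:=\operatorname{span}(\bar c,\ xv_j+\sigma_je_j:j<k)$.
- There are $l$ indices, including $\bar m$, that are called *exact* and have $\sigma_k=0$.
- The other $m$ indices satisfy $\|v_k\|_X\le12\sqrt{|X|}\,\sigma_k$.

The *error* of the run is $\eta=\|\bar c/x-v_{\bar m}\|_X$. Let $V_i$ be the span of the $v_k$ over the first $i$ exact indices, with $V_0=\{0\}$.

**Lemma A.1.** *Suppose that every run has error at least $\eta_0$. Then every $(l,m)$-algorithm has expected optimality gap at least $\eta_0^2/16$ on some instance that satisfies A1, has spectrum $X$, and in which the projection of $c$ on the eigenspace of each $x\in X$ has norm $|\bar c(x)|$.*

*Proof.* Let $D$ be a large integer, and let $\Lambda$ be a diagonal matrix in which each $x\in X$ has multiplicity $\lceil D/x\rceil$. Denote by $P_x$ its spectral projections. Fix a unit vector $\epsilon_x$ in the range of $P_x$, and set $y_0=\sum_x\bar c(x)\epsilon_x$. Let $N=8D|X|$, let $U$ be a Haar orthogonal matrix, and let the $Z_k$ be independent $N\times d$ standard Gaussian matrices. Define
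$$H=U\Lambda U^\top,\qquad c=Uy_0,\qquad Q_k=N^{-1}U\Lambda^{1/2}Z_k^\top Z_k\Lambda^{1/2}U^\top .$$
For fixed $U$, we have $E(Q_k)=H$ and
$$E(Q_k^2)=(1+1/N)H^2+(\operatorname{tr}H/N)H\le H,$$
because $H\le I/2$ and $\operatorname{tr}H\le N/4$. Thus A1 holds.

It suffices to bound the gap on average over $U$, for a fixed seed. Pad the algorithm with zero queries so that it uses its whole budget, and regard its output as a final exact query. Write the $k$-th query as $Uq_k$ and its answer as $Uy_k$. Let $\mathcal L_k=\operatorname{span}(y_0,q_1,y_1,\dots,q_k,y_k)$.

We reveal these vectors, their images under $U$, and the $Z_k$ in chronological order. Conditionally on the past, $U$ is uniform among the orthogonal matrices with the revealed values on $\mathcal L_{k-1}$. This follows by induction: the query $Uq_k$ is determined by the past, and $y_k$ is determined by $q_k$ and $Z_k$, so each step only reveals the preimage or the image of a known vector.

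Consequently, the component of $q_k$ orthogonal to $\mathcal L_{k-1}$ either vanishes or has a uniform direction. In the second case, multiply that unit direction by an independent chi variable with $d-\dim\mathcal L_{k-1}$ degrees of freedom, and add an independent standard Gaussian vector of $\mathcal L_{k-1}$. This gives a standard Gaussian vector $g_k$, independent of the past, with $q_k\in\mathcal L_{k-1}+\mathbb Rg_k$. In the first case, draw $g_k$ independently. By induction,
$$q_k\in\operatorname{span}(y_0,\dots,y_{k-1},g_1,\dots,g_k).\tag{A.1}$$

For a nonzero stochastic query, let $\hat q=\Lambda^{1/2}q_k/\|q_k\|_\Lambda$ and $\xi=Z_k\hat q$. We may write
$$Z_k^\top\xi=\|\xi\|^2\hat q+\|\xi\|(I-\hat q\hat q^\top)g_k',$$
where $g'_k$ is a standard Gaussian vector, independent of $\xi$ and of everything revealed before the answer. So $y_k$ is a positive multiple of
$$\rho_k\Lambda q_k+\|q_k\|_\Lambda\Lambda^{1/2}g_k',\qquad\text{where }\rho_k=\|\xi\|-\hat q^\top g_k'.\tag{A.2}$$
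For the other queries, draw $g_k'$ independently. All the vectors $g_k,g_k'$ are independent.

By the law of large numbers, the following holds with probability at least $1/2$ when $D$ is large. Every $\rho_k$ lies in $(0,2\sqrt N]$ and, for each $x$, the Gram matrix of the vectors
$$\epsilon_x,\qquad\sqrt{x/D}\,P_xg_k',\qquad\sqrt{x/D}\,P_xg_k\qquad(1\le k\le\bar m)$$
is at least $I/4$. On this event, there is a linear map $\Phi_x$ of norm at most $2$ that sends these vectors to $e_0$, $e_k$ and $0$, respectively. Define $(\Phi q)(x)=\Phi_xP_xq$. Then
$$\Phi\Lambda q=x\Phi q,\quad\|\Phi q\|_X\le2\|q\|_\Lambda,\quad\Phi y_0=\bar c,\quad\Phi g_k=0,\quad\Phi\Lambda^{1/2}g_k'=\sqrt D\,e_k .$$

Set $v_k=\Phi q_k$. For nonzero stochastic queries, set $\sigma_k=\sqrt D\|q_k\|_\Lambda/\rho_k$, which is at least $\|v_k\|_X/(4\sqrt{8|X|})$. Set $\sigma_k=0$ otherwise. By (A.1) and (A.2), this is a run. On our event, the optimality gap is therefore
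$$\tfrac12\|q_{\bar m}-\Lambda^{-1}y_0\|_\Lambda^2\ge\eta_0^2/8 .\qquad\blacksquare$$

### A.2 Removing one full gradient

From now on we fix a run. Each set $X$ used below satisfies $|X|\lesssim1$, and $|x-z|\gtrsim\max(x,z)$ for distinct $x,z\in X$.

**Lemma A.2.** *Let $1\le i\le l$, $y\in V_i$ and $z\in X$. There are $\alpha\in\mathbb R$ and $y'\in V_{i-1}$ such that, for every nonempty $Y\subset X\setminus\{z\}$ and every real function $\phi$ on $Y\cup\{z\}$,*
$$\sqrt z\,|\bar c(z)|\,|\phi(z)-\alpha|\le\|\phi\bar c-y\|_{\{z\}}\tag{A.3}$$
*and*
$$\Big\|\frac{z(\phi-\alpha)}{x-z}\,\bar c-y'\Big\|_Y\lesssim\sqrt{mz+\omega}\;\|\phi\bar c-y\|_{Y\cup\{z\}},\tag{A.4}$$
*where $\omega=\min(1,z/\min Y)$.*

*Proof.* Since $v_j\in K_j$, induction shows that $K_k$ is also spanned by $\bar c$ and the functions $(x-z)v_j+\sigma_je_j$ with $j<k$. Taking for $k$ the $i$-th exact index gives
$$y=\alpha\bar c+(x-z)y''+\sum_j\lambda_j\big((x-z)v_j+\sigma_je_j\big),$$
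where $y''\in V_{i-1}$ and the sum is over non-exact indices.

Put $\Delta=\phi\bar c-y$ and $B^2=\sum_j\lambda_j^2\sigma_j^2$. Evaluating at $z$ yields
$$\|\Delta\|_{\{z\}}^2=z\big((\phi(z)-\alpha)^2\bar c(z)^2+B^2\big).$$
This proves (A.3), and shows that $B\le\|\Delta\|_{\{z\}}/\sqrt z$. On $Y$,
$$\frac{\phi-\alpha}{x-z}\,\bar c-y''=\frac{\Delta}{x-z}+\sum_j\lambda_jv_j+\frac{\sum_j\lambda_j\sigma_je_j}{x-z}.$$
Up to constants, the three terms have norms at most $\omega\|\Delta\|_Y/z$, $\sqrt mB$ and $\sqrt{\omega/z}\,B$. The second bound follows from $\|v_j\|_X\lesssim\sigma_j$ and the Cauchy–Schwarz inequality. Multiplying by $z$ and setting $y'=zy''$ gives (A.4). ∎

**Remark A.1.** Suppose that $\phi$ is rational, vanishes at infinity, and has only simple poles, all in $(X\cup\{0\})\setminus\{z\}$. Then $z(\phi-\alpha)/(x-z)$ also vanishes at infinity and has only simple poles. Its residue at $z$ is $z(\phi(z)-\alpha)$. The residue at each old pole $\zeta$ is multiplied by $z/(\zeta-z)$. This factor is bounded, and equals $-1$ for $\zeta=0$.

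### A.3 Bounding the volume from below

Fix $J\ge1$, and disjoint sets $X_0,\dots,X_l\subset[1/4,1/2]$ of $J$ points each. Let $Y_i=X_0\cup\dots\cup X_i$ and $X_+=Y_l$. With $z_*=m^{-a}$ and $M=l|X_+|$, let
$$X_-=\{kz_*/M:1\le k\le M\},\qquad X=X_+\cup X_- .$$
Let $\bar c$ vanish on $X_-$ and equal a small positive constant on $X_+$. The instances of Lemma A.1 then satisfy A3. For any given $s$, they also satisfy A2 if the constant is small enough.

On the space $S=\operatorname{span}(x^{-1},\dots,x^{-J})$, consider the quadratic forms
$$W_i(\phi)=\operatorname{dist}_{Y_i}(\phi\bar c,V_i)^2 .$$
Determinants are taken in the basis $x^{-1},\dots,x^{-J}$.

**Lemma A.3.** $\det W_l\gtrsim m^{-l}$.

*Proof.* The form $W_0$ is positive definite and does not depend on $m$. Let $A$ be the linear map on $S$ with $Ax^{-1}=0$ and $Ax^{-j}=x^{1-j}$ for $j\ge2$. For $\phi\in S$,
$$D_z\phi:=\frac{\phi-\phi(z)}{x-z}=-\sum_{k=0}^{J-1}z^{-k-1}A^k\phi .$$

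Let $z\in X_i$. Apply Lemma A.2, with $Y=Y_{i-1}$, to a point of $V_i$ that is nearest to $\phi\bar c$ for $\|\cdot\|_{Y_i}$. By (A.3), we may replace $\alpha$ by $\phi(z)$ in (A.4). Hence $W_{i-1}(D_z\phi)\lesssim mW_i(\phi)$.

A Vandermonde matrix with distinct nodes is invertible, so the identity of $S$ is a fixed linear combination of the $J$ maps $D_z$, $z\in X_i$. It follows that
$$W_{i-1}\lesssim mW_i .\tag{A.5}$$

Next, $V_i$ is obtained from $V_{i-1}$ by adding one vector. The form $\operatorname{dist}_{Y_{i-1}}(\phi\bar c,V_i)^2$ is therefore $W_{i-1}(\phi)$ minus the square of a linear form. As $Y_{i-1}\subset Y_i$, we get $W_i\ge W_{i-1}$ on a hyperplane of $S$.

By the Courant–Fischer theorem, at most one eigenvalue of $W_i$ relative to $W_{i-1}$ is smaller than $1$. By (A.5), that eigenvalue is $\gtrsim1/m$. Thus $\det W_i\gtrsim m^{-1}\det W_{i-1}$. ∎

### A.4 Bounding the volume from above

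The next lemma shows that an accurate run has also computed the higher negative powers of $H$ applied to $c$.

**Lemma A.4.** *For $2\le j\le J$,*
$$\operatorname{dist}_{X_+}\big(\bar c/x^j,\ V_l+\mathbb R\,\bar c/x\big)^2\lesssim m\,z_*^{3-2j}\eta^2 .$$

*Proof.* We may assume that $\eta$ is below a small constant, since the claim is otherwise immediate. Let $F$ be a linear functional that vanishes on $V_l+\mathbb R\bar c/x$ and satisfies $|F(u)|\le\|u\|_{X_+}$. Put
$$\hat F(\zeta)=F\big(\bar c/(x-\zeta)\big),\qquad\eta'=\sqrt{mz_*}\,\eta .$$

We first show that any $l$ distinct points $z_1,\dots,z_l$ of $X_-$ satisfy
$$\min_k|\hat F(z_k)|\lesssim\eta'.\tag{A.6}$$
Start from $\phi_0=1/x$ and $y_0=v_{\bar m}\in V_l$, and apply Lemma A.2 successively at $z_1,\dots,z_l$. This gives functions $\phi_i=z_i(\phi_{i-1}-\alpha_i)/(x-z_i)$ and vectors $y_i\in V_{l-i}$. Since $mz_*\le1$, induction on (A.4) yields
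$$\|\phi_i\bar c-y_i\|_{X\setminus\{z_1,\dots,z_i\}}\lesssim\eta .$$
Using (A.4) again with $Y=X_+$, for which $\omega\le4z_*$, we obtain
$$\|\phi_i\bar c-y_i\|_{X_+}\lesssim\eta'\qquad(1\le i\le l).\tag{A.7}$$

By Remark A.1,
$$\phi_i=\frac{(-1)^i}x+\sum_{k\le i}\frac{\rho_{ik}}{x-z_k},$$
with $|\rho_{ik}|\lesssim|\rho_{i-1,k}|$ for $k<i$. Applying $F$ in (A.7) gives $|\sum_{k\le i}\rho_{ik}\hat F(z_k)|\lesssim\eta'$. By induction on $i$, each term of this sum is $\lesssim\eta'$ in absolute value.

As $y_l=0$, (A.7) also gives $\|\phi_l\bar c\|_{X_+}\lesssim\eta$. But $\|\bar c/x\|_{X_+}\gtrsim1$ and $\eta$ is small, so $|\rho_{lk}|\gtrsim1$ for some $k$. This proves (A.6).

Split $X_-$ into $|X_+|$ groups of $l$ points. By (A.6), each group contains a point where $|\hat F|\lesssim\eta'$. The function $\hat F(\zeta)\prod_{x\in X_+}(x-\zeta)$ is a polynomial of degree less than $|X_+|$, and the selected points are at least $z_*/M$ apart. Lagrange interpolation gives $|\hat F(\zeta)|\lesssim\eta'$ for all complex $\zeta$ with $|\zeta|\le z_*$.

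The coefficient of $\zeta^{j-1}$ in the Taylor series of $\hat F$ is $F(\bar c/x^j)$. By Cauchy's estimate, $|F(\bar c/x^j)|\lesssim\eta'z_*^{1-j}$. Taking the supremum over $F$ proves the lemma. ∎

### A.5 Combining the two bounds

A Gram determinant is the product of the squared distances of each vector to the span of the previous ones. Since $W_l(1/x)\le\eta^2$, Lemmas A.3 and A.4 give
$$m^{-l}\lesssim\det W_l\lesssim\eta^2\prod_{j=2}^Jm^{1+a(2j-3)}\eta^2=\eta^{2J}m^{J-1+a(J-1)^2}.$$
Together with Lemma A.1, this proves (2.1).

Let $J-1$ be the number of positive terms in the sum in (2.2). The right-hand side of (2.2) then equals $Jp-(J-1)-a(J-1)^2$. If $l$ is smaller than this, the exponent in (2.1) is smaller than $p$. Hence (2.2) is necessary.

For $a=1$ and $J=\lceil\sqrt l\rceil$, the exponent in (2.1) is $l/J+J-1<2\sqrt l$. Since the instances can be made to satisfy A2, this proves the bound $2\sqrt l$ in part 1 of Theorem 2.2.

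### A.6 Bounding the exponent by $\gamma_l(s)$

We now take $X=\{z_0,\dots,z_l\}$, where $z_i=\frac12m^{-\gamma_i(s)/s}$, and $\bar c(x)=x^{(s+1)/2}/\sqrt{l+1}$. Then A2 holds, $z_0=1/2$, $mz_i\ge1/2$, and
$$mz_i^{s+1}=\tfrac12z_{i-1}^s .\tag{A.8}$$

Write the error of a run as $\eta=\varepsilon z_l^{s/2}$. Start from $\phi_l=1/x$ and apply Lemma A.2 at $z_l,\dots,z_1$, setting $\phi_{i-1}=z_i(\phi_i-\alpha_i)/(x-z_i)$. By (A.4) and (A.8), the resulting vectors $y_i\in V_i$ satisfy
$$\|\phi_i\bar c-y_i\|_{\{z_0,\dots,z_i\}}\lesssim\varepsilon z_i^{s/2}.$$
By (A.3), each new residue $z_i(\phi_i(z_i)-\alpha_i)$ is $O(\varepsilon)$. Remark A.1 then gives $\phi_0(1/2)=\pm2+O(\varepsilon)$. On the other hand, $y_0=0$, so $|\phi_0(1/2)|\lesssim\varepsilon$.

Hence $\varepsilon\gtrsim1$, that is, $\eta^2\gtrsim m^{-\gamma_l(s)}$. By Lemma A.1, this completes part 1 of Theorem 2.2. ∎

## B Proof of the upper bound in Theorem 2.1

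Let $\delta=m^{-1/2}$, and write $|v|=(E\|v\|^2)^{1/2}$ for a random vector $v$.

### B.1 Estimating the inverse

**Lemma B.1.** *Under A1 and A3, there are random maps $\hat G$ and $\hat\Pi$, each using $O(m)$ stochastic products and no exact product, such that, for every vector $r$,*
$$|\hat G(r)-Gr|+|\hat\Pi(r)-\Pi r|\lesssim\delta\|r\|.$$

*Proof.* Let $\hat H(v)$ be the average of $m$ stochastic products with $v$. By A1, $|\hat H(v)-Hv|\le\delta\|v\|_H$.

Let $K=\lceil\nu^{-1}\log m\rceil$. Define $T(r)=w_K$, where $w_0=0$,
$$w_{k+1}=w_k+r-\bar Q_kw_k,$$
and $\bar Q_k$ is the average of $\lceil m/(K-k)^2\rceil$ new matrices. This uses at most $2m+K$ products.

Write $w_{k+1}=(I-H)w_k+r+\xi_k$. The $\xi_k$ are martingale differences with $|\xi_k|^2\le(K-k)^2B/m$, where $B=\max_kE\|w_k\|_H^2$. By A3,
$$\|E(w_k)\|\le K\|r\|,\qquad\|E(w_k)\|_H^2\le B_0:=\|\Pi r\|^2/\nu+K^2\|r\|^2/m .$$
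Also $|w_k-E(w_k)|^2\le K^3B/m$. Hence $B\le B_0+K^3B/m$, and so $B\le2B_0$. It follows that $|T(r)|\lesssim K\|r\|$, and that
$$|\Pi T(r)-Gr|^2\le\nu^{-2}(1-\nu)^{2K}\|\Pi r\|^2+\frac Bm\sum_{k\ge1}k^2(1-\nu)^{2k-2}\lesssim\frac{B_0}m .$$

Apply these bounds twice, using $K^4\le m$. The vector $w=T(T(r))$ satisfies
$$|\Pi w-G^2r|\lesssim\delta\|r\|,\qquad|w|\lesssim K^2\|r\|.$$
Since $\|H(I-\Pi)\|\le1/m$, we get $|Hw-Gr|\lesssim\delta\|r\|$ and $E\|w\|_H^2\lesssim\|r\|^2$. We may therefore take $\hat G(r)=\hat H(w)$ and $\hat\Pi(r)=\hat G(\hat H(r))$. ∎

Each call uses new samples, so a fixed power of $\hat G$ approximates the same power of $G$ with error $\lesssim\delta\|r\|$.

### B.2 Bounding the error of Algorithm 1

Let $u_j=G^jc$ and $\Pi'=I-\Pi$, so that $\|H\Pi'\|\le\delta^{2a}$. Note that $\tau_{j+1}<\beta_j\le\tau_j$. We prove by induction that, after round $h$,
$$|\Pi\theta_j-u_j|\lesssim\delta^{\min(h,\tau_j)},\qquad|\Pi'\theta_j|\lesssim\delta^{\min(h,\beta_j)}.\tag{B.1}$$
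This is clear for $h=0$. Assume it for $h-1$.

We first bound the residuals. We have $r_1=H(u_1-\Pi\theta_1)-H\Pi'\theta_1$, so $|r_1|\lesssim\delta^{h-1}$. For $j\ge1$,
$$r_{j+1}=(\Pi\theta_j-u_j)+\Pi'\theta_j-H(\Pi\theta_{j+1}-u_{j+1})-H\Pi'\theta_{j+1}.$$
If $h\le\beta_j$, the first three terms are $\lesssim\delta^{h-1}$. Since $2a+\beta_{j+1}=\beta_j$, we also have in this case
$$|H\Pi'\theta_{j+1}|\lesssim\delta^h .\tag{B.2}$$
The condition $h\le\tau_j$ implies $h\le\beta_{i-1}$ for $2\le i\le j$. Thus every residual used in round $h$ is $\lesssim\delta^{h-1}$. By Lemma B.1, replacing $\hat G$ and $\hat\Pi$ by $G$ and $\Pi$ changes each update by $\lesssim\delta^h$.

After this replacement, the first update telescopes:
$$\sum_{i=1}^jG^{j-i+1}(\theta_{i-1}-H\theta_i)=u_j-\Pi\theta_j .$$
It sets $\Pi\theta_j$ to $u_j$ and leaves $\Pi'\theta_j$ unchanged. The second update leaves $\Pi\theta_j$ unchanged, and replaces $\Pi'\theta_j$ by the vector bounded in (B.2). When an update is skipped, the corresponding exponent in (B.1) does not increase. This proves (B.1).

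For $h=p$, (B.1) gives
$$E\|\theta_1-\theta^*\|_H^2\lesssim\delta^{2p}+\delta^{2a}\delta^{2(p-a)}\lesssim m^{-p}.$$
Algorithm 1 requests $p-1$ exact products for $\theta_1$, and at most $(\tau_j)_+$ for each $\theta_j$ with $j\ge2$. Adding one for $c$ gives the right-hand side of (2.2). ∎

## C Proof of the upper bounds in Theorem 2.2

We use Theorem 2.1 of Kahalé (2020), which states the following. Suppose that $H\ge\mu I$, $E(Q_k)=H$ and $E(Q_k^2)\le LH$. Then $n$ epochs of Q-SVRG with step size $1/L$, from any starting point, multiply the expected optimality gap by at most $(9L/(\mu m))^n$. Each epoch uses $m$ stochastic products, and one exact product at its starting point.

For $0<t\le1$, A1 and $H\le I$ give $E((Q_k+tI)^2)\le(1+t)(H+tI)$. So one epoch for a system with matrix $H+tI$ multiplies the expected squared error, in the norm $\|\cdot\|_{H+tI}$, by at most $18/(tm)$.

### C.1 Bounding the error of Algorithm 2

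**Lemma C.1.** *Under A1 and A2, for every fixed schedule, Algorithm 2 has expected optimality gap $O(m^{-p_n})$.*

*Proof.* Let $u_j(t)=(H+tI)^{-j-1}c$, $|v|_t^2=E\|v\|_{H+tI}^2$ and $\varepsilon_{ij}=m^{-p_i}t_i^{-2j}$. We show that, after stage $i$,
$$|\theta_j-u_j(t_i)|_{t_i}^2\lesssim\varepsilon_{ij}\qquad(0\le j<J).\tag{C.1}$$
This holds for $i=0$. Assume it for $i$, and let $0\le t\le t_i$. For $x>0$,
$$(x+t)^{-j-1}=\sum_{k\ge j}\binom kj(t_i-t)^{k-j}(x+t_i)^{-k-1}.$$
Since $\binom{J+k}j\le\binom Jj\binom{j+k}j$, the terms with $k\ge J$ sum to at most
$$\binom Jj\Big(\frac{t_i}{x+t_i}\Big)^{J-j}(x+t)^{-j-1}.$$
By A2, and because $0<s-2j\le2(J-j)$, truncating the corresponding series for $u_j(t)$ causes a squared error in $|\cdot|_t$ of order at most
$$\max_{x>0}\ x^{s-2j}\Big(\frac{t_i}{x+t_i}\Big)^{2(J-j)}\le t_i^{s-2j}\le\varepsilon_{ij}.$$
Combining this with (C.1) and $|\cdot|_t\le|\cdot|_{t_i}$ yields
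$$\Big|\sum_{k=j}^{J-1}\binom kj(t_i-t)^{k-j}\theta_k-u_j(t)\Big|_t^2\lesssim\varepsilon_{ij}.\tag{C.2}$$

Now let $t=t_{i+1}$, and use induction on $j$. The system for $\theta_j$ has solution $y=(H+tI)^{-1}\theta_{j-1}$, where $\theta_{j-1}$ has already been updated. We have $y=u_0(t)$ if $j=0$, and otherwise
$$|y-u_j(t)|_t^2\le t^{-2}|\theta_{j-1}-u_{j-1}(t)|_t^2\lesssim\varepsilon_{i+1,j}.$$
By (C.2), Q-SVRG starts at squared distance $\lesssim\varepsilon_{ij}+\varepsilon_{i+1,j}$ from $y$. By the definition of $n_{i+1,j}$,
$$(tm)^{-n_{i+1,j}}\varepsilon_{ij}\le\varepsilon_{i+1,j}.$$
This proves (C.1) for $i+1$. The lemma is (C.2) with $i=n$, $j=0$ and $t=0$. ∎

### C.2 Choosing the schedule

*Part 2.* Take $b_i=\gamma_i(s)/s$ and $p_i=sb_i$. Then $s(b_i-b_{i-1})=1-b_i$, so every $n_{ij}$ equals $1$. The epochs of the first stage start at $0$ and need no exact product. The algorithm therefore uses $1+J(n-1)$ full gradients, which is at most $l$ for $n=\lceil l/J\rceil$.

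*Part 3.* A2 remains true when $s$ is replaced by $s'=\min(s,\sqrt l)$. We have $n=\lceil l/\lceil s'/2\rceil\rceil\ge s'$: indeed, $n=l$ if $s'\le2$, and $\lceil s'/2\rceil\le s'$ otherwise. Bernoulli's inequality gives $(1+1/s')^n\ge2$, so $\gamma_n(s')\ge s'/2$. Now apply part 2.

*Part 4.* Let $2\le P\le s/2$ and $q=\lceil\sqrt P\rceil$. Take
$$n=q-1,\qquad b_i=i/q,\qquad p_i=Pb_i(2-b_i).$$
Then $p_i\le sb_i$ and $p_n=P(1-q^{-2})\ge P-1$.

With $k=q-i$ and $h_k=P(k+\frac12)/q\le P$, we have $n_{ij}=\lceil2(h_k-j)_+/k\rceil$. The number of full gradients is thus at most
$$1+\sum_{k=1}^{q-1}\Big(\frac{(h_k+1)^2}k+h_k+1\Big)\le\frac{P^2}2+C_1\Big(\frac{P^2}q+Pq\Big)\le\frac{P^2}2+C_2P^{3/2},$$
where $C_1$ and $C_2$ are absolute constants. This is at most $l$ for $P=\sqrt{2l}-C_3l^{1/4}$, if $C_3$ is a large absolute constant. The hypothesis $s\ge\sqrt{8l}$ ensures that $P\le s/2$. Part 4 follows with $C=C_3+2$, the case $P<2$ being trivial. ∎
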